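\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ulp}{\operatorname{ulp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\wqed}{\hfill$\blacksquare$\medskip}
\newcommand{\wqes}{\hfill$\blacktriangle$}

\title{The cost of the exact sign of sums of products in floating point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the exact sign of a sum of $n$ products of floating point numbers,
with $N$ factors in all and at most $k$ in each product, using floating point
additions, subtractions, multiplications and comparisons, and counters of
$O(\log N)$ bits. The algorithm works in binary formats with precision $p\geq 6$
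and largest exponent $E\geq 4p/3$, under any faithful rounding. It accepts any
number of finite inputs, even if the products overflow or underflow. Its cost is
\[
O\big(N\,\mu(\min\{k,L\})+n\lg\min\{n,L,E/p\}\big),
\qquad \mu(x)=(\lg x)^2\lg\lg x,
\]
where $\lg$ is the binary logarithm, taken to be at least one, and $L$ is roughly
the number of $p$-bit words lost to cancellation. For programs which see their
data only through the basic IEEE arithmetic operations, without access to the
exponent field, we prove a worst case lower bound of order
$N+n\lg\min\{n,L,E/p\}$. Among these programs the algorithm is therefore optimal,
up to a constant factor, when $k$ is bounded.
\end{abstract}

\section{Introduction}

Whether three points make a left turn, or whether a fourth one is inside the
circle through them, is decided by the sign of a polynomial in their coordinates.
Once the polynomial is expanded, the question is to find the sign of
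\[
S=\sum_{i=1}^n P_i,\qquad P_i=\prod_{j=1}^{n_i}a_{ij},
\]
for floating point numbers $a_{ij}$. We write $N=\sum n_i$ and $k=\max n_i$.

Mascarenhas \cite{Mas} solved this problem in floating point arithmetic with a
complete treatment of underflow. His algorithm requires upward rounding, a fused
multiply add (fma), products which do not overflow, and the condition
\begin{equation}\label{old}
\sum_{n_i=1}1+\sum_{n_i>1}2^{n_i-2}<2^{p-1},
\end{equation}
where $p$ is the precision. It expands $P_i$ into $2^{n_i-1}$ terms, so its cost
can be exponential in $k$. We remove these four requirements, reduce the cost to
a nearly linear one, and show that for bounded $k$ no floating point program can
do asymptotically better.

Let $\F$ be the set of finite numbers of a binary format with precision $p$,
normal exponents $1-E,\dots,E$ and subnormal numbers. Throughout we assume that
\begin{equation}\label{format}
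p\geq 6\qquad\text{and}\qquad R:=E/p\geq 4/3.
\end{equation}
This holds for half, single, double, extended and quadruple precision, and for
bfloat16. The operations $\oplus,\ominus,\otimes$ need only be \emph{faithful}:
they return the exact result if it is representable, and otherwise either of its
two neighbors. The choice may change arbitrarily from one operation to the next.
We charge one unit for each of these operations, for a comparison or a move, and
for an operation on counters and addresses of $O(\log N)$ bits. Our algorithms
learn about floating point numbers only by comparing them. All constants hidden
in $O$, $\Omega$ and $\Theta$ are absolute; in particular, they do not depend on
the format.

We measure cancellation by
\begin{equation}\label{defL}
\kappa:=\frac{nk\max_i|P_i|}{|S|}\geq k
\qquad\text{and}\qquad L:=2+\frac{\log_2\kappa}{p},
\end{equation}
with $L=\infty$ if $S=0$. The number $\kappa$ is within a factor $nk$ of the usual
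condition number $\sum|P_i|/|S|$. Let $\lg x:=\max\{1,\lceil\log_2x\rceil\}$ and
$\mu(x):=(\lg x)^2\lg\lg x$. Theorem \ref{thm_up} shows that the sign of $S$ can
be found at cost
\begin{equation}\label{upper}
O\big(N\,\mu(\min\{k,L\})+n\lg\min\{n,L,R\}\big).
\end{equation}
Theorem \ref{thm_low} shows that the same expression, without the factor $\mu$,
is a worst case lower bound. It holds even for programs which use divisions,
square roots, fma, all IEEE rounding directions and free integer arithmetic.

There is a large literature on exact signs and accurate sums
\cite{DH,Priest,RR,ROO,Shewchuk}. The expansions of Priest and Shewchuk handle
products in the absence of overflow and underflow. The adaptive summation
algorithms of Rump, Ogita and Oishi \cite{ROO} restrict $n$ in terms of $p$, and
make a number of passes over the data which grows linearly with $L$. Their method
was recently extended to dot products under rounding to odd, using fma and
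excluding overflow and underflow \cite{OddDot}. For sums and dot products,
\eqref{upper} replaces the cost $O(nL)$ by $O(n\lg L)$.

Other methods treat the exponent as an integer which the program can read. In
that setting Demmel \cite{Demmel} observed that sums of products can be evaluated
accurately in polynomial time, by multiplying exactly and sorting, and Goodrich
and Eldawy \cite{GE} sum $n$ numbers with $O(n\log n)$ work. Accumulators indexed
by the exponent avoid sorting altogether \cite{Neal,ZH}. Goodrich and Eldawy also
give the lower bound closest to ours. It is an $\Omega(n\log n)$ bound for
algebraic computation trees, obtained by writing an instance of set equality in
the exponents. Our hard inputs are of the same kind. However, a bound for exact
real operations does not apply to programs which exploit rounding in a finite
format. We know of no earlier superlinear bound for such programs on this problem.

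Our results concern the growth of the cost, and we have not implemented the
algorithms. In a fixed format $R$ is a constant, and the second term in
\eqref{upper} is linear in $n$; the lower bound then describes how its coefficient
must depend on the format. When both $k$ and $L$ are unbounded, a gap of at most
a factor $\mu(\min\{k,L\})$ remains between the two bounds.

Section \ref{sec_long} builds the arithmetic we need. As in \cite{Mas}, a quick
test which may be inconclusive (Section \ref{sec_quick}) comes before an algorithm
which always answers (Section \ref{sec_robust}). Section \ref{sec_low} states the
lower bound, and Section \ref{sec_proofs} contains all the proofs.

\section{Long numbers}\label{sec_long}

We use the constants
\[
\epsilon:=2^{1-p},\qquad
\rho:=2^r\ \text{ with }\ r:=\lfloor E/4\rfloor,\qquad
\beta:=2^b\ \text{ with }\ b:=\lfloor p/3\rfloor .
\]
Condition \eqref{format} implies that
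\begin{equation}\label{consts}
r\geq E/6,\qquad p+r\leq E,\qquad b\geq\max\{2,p/4\},\qquad
\beta^3\leq 2^p,\qquad 2^{p+2}\leq\beta^5 .
\end{equation}

Let $\G\supset\F$ be the set of numbers with $p$ significant bits and unrestricted
exponent. A nonzero element of $\G$ is stored as a \emph{scaled number} $t\rho^j$,
with $t\in\F$, $1\leq|t|<\rho$ and an integer counter $j$. This is a standard way
to extend the range \cite{Hauser}, and \cite{Mas} uses it against underflow.

\begin{lemma}\label{lem_scaled}
Elements of $\F$ can be converted exactly to scaled numbers at cost $O(1)$. Scaled
numbers can be compared exactly, and added, subtracted and multiplied with faithful
rounding in $\G$, at cost $O(1)$ and without overflow. \wqes
\end{lemma}

From now on our algorithms compute in $\G$. For $x=m2^e$ with an integer
$2^{p-1}\leq m<2^p$ we write $\ulp(x)=2^e$. The next lemma adapts two known devices
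to arbitrary faithful rounding: the computation of a power of two of the size of
$x$ \cite{Rump}, and the extraction of leading bits by adding a large power of two
\cite{ROO}.

\begin{lemma}\label{lem_unit}
The following can be computed exactly at cost $O(1)$:
\begin{itemize}
\item[(i)] given a positive $x\in\G$, a power of two $u$ with
$\ulp(x)/4\leq u\leq\ulp(x)$;
\item[(ii)] given a nonnegative $y\in\G$ and a power of two $v$, the numbers
$z=v\lfloor y/v\rfloor$ and $y-z$. \wqes
\end{itemize}
\end{lemma}

A \emph{long number} of length $d$ consists of a power of two $u$, its
\emph{unit}, and of the elements
\[
y_j=c_j\beta^ju\in\G,\qquad c_j\in\{0,\dots,\beta-1\},\qquad 0\leq j<d .
\]
Its value is $\sum y_j$ and its \emph{height} is $\beta^du$. We call $c_j$ the
$j$th digit. We store the $y_j$ and never compute the $c_j$ or the logarithm of
$u$. This is why we need neither divisions nor access to exponents.

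\begin{lemma}\label{lem_prod}
Let $P$ be a product of $s$ nonzero elements of $\F$, and let
$\ell\in\{5,6,\dots\}\cup\{\infty\}$. At cost $O(s\,\mu(\min\{s,\ell\}))$ we can
compute a long number $D$, with nonzero leading digit and length at most
$\min\{5s,\ell\}$, such that
\[
(1-s\beta^{1-\ell})\,|P|\leq D\leq|P| .
\]
If $\ell=\infty$ then $D=|P|$, and its unit $u$ satisfies $|\log_2u|\leq 3sE$. \wqes
\end{lemma}

Algorithm \ref{alg_sum} finds the sign of a sum of signed long numbers. It first
orders them coarsely, in the manner of multiset sorting \cite{MS}. A set of terms
whose largest unit is less than $\beta$ times its least unit is kept as a
\emph{group}. Any other set is split into a lower and an upper half by linear time
selection \cite{BFPRT}, with ties broken arbitrarily, and the halves are treated
recursively.

The groups are then added, from the least significant to the most significant, to
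two long numbers $A_+$ and $A_-$ with a common unit $w$. The step \textsc{retire}
removes the lowest elements $y_+$ of $A_+$ and $y_-$ of $A_-$, a missing element
counting as zero. It sets $s\gets\sign(y_+-y_-)$ if $y_+\neq y_-$, and in any case
it sets $w\gets\beta w$.

\begin{algorithm}[!ht]
\caption{Sign of a sum of signed long numbers}\label{alg_sum}
\begin{algorithmic}
\Procedure{sum\_sign}{terms}
\State divide the terms into groups
\State $A_+,A_-\gets$ empty; \ $s\gets0$; \ $w\gets$ the least unit
\For{each group, in increasing order of units}
  \State $v\gets$ the least unit in the group
  \While{$\beta w\leq v$ and $A_+,A_-$ are not both empty} \textsc{retire}
  \EndWhile
  \If{$A_+,A_-$ are both empty} $w\gets v$
  \EndIf
  \State add each term of the group to $A_+$ or $A_-$, according to its sign
\EndFor
\While{$A_+,A_-$ are not both empty} \textsc{retire}
\EndWhile
\State \Return $s$
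\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_sum}
Consider $n$ signed long numbers with units $u_i$ and lengths $d_i\geq1$, such that
$\lfloor\log_\beta u_i\rfloor$ takes at most $V$ values. Algorithm \ref{alg_sum}
returns the sign of their sum at cost $O(\sum d_i+n\lg\min\{n,V\})$. \wqes
\end{lemma}

\section{Quick sign}\label{sec_quick}

In this section and the next, the products with a zero factor have been discarded
and the signs of the others have been found, at cost $O(N)$. If no product is left
then $S=0$ and we stop. The numbers $n$, $k$ and $N$ keep their original values.

The quick test, Algorithm \ref{alg_quick}, works with $\ell$ digits. It truncates
the products, ignores the very small ones, and compares the exact sum of what
remains with an error bound. Its cost is described by the nondecreasing function
\[
C(\ell):=N\mu(\min\{k,\ell\})+n\lg\min\{n,\ell\}.
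\]

\begin{algorithm}[!ht]
\caption{A test with $\ell$ digits}\label{alg_quick}
\begin{algorithmic}
\Procedure{quick\_sign}{$\ell$}
\If{$\beta^{\ell-1}<2k$} \Return undecided
\EndIf
\State $D_i\gets$ the approximation of $|P_i|$ given by Lemma \ref{lem_prod}, for each $i$
\State $h_i\gets$ the height of $D_i$; \ $H\gets\max_ih_i$
\State $\Delta\gets g\beta^{1-\ell}H$, where $g$ is the power of two in $[2nk,4nk)$
\State $\tilde S\gets$ the list of the terms $\sign(P_i)D_i$ with $h_i>\beta^{-\ell}H$
\If{\textsc{sum\_sign}$(\tilde S,-\Delta)>0$} \Return $1$
\EndIf
\If{\textsc{sum\_sign}$(\tilde S,+\Delta)<0$} \Return $-1$
\EndIf
\State \Return undecided
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_quick}
For $8\leq\ell\leq N$, Algorithm \ref{alg_quick} costs $O(C(\ell))$, and any sign
it returns is the sign of $S$. If $\ell\geq4L$ then it returns a sign. \wqes
\end{lemma}

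\section{Robust sign}\label{sec_robust}

Since $L$ is unknown, we repeat the test with increasing precision, as is usual in
adaptive algorithms \cite{GE,Shewchuk}. What we double at each attempt is the
permitted cost. We switch to exact products when the number of digits reaches
\[
W:=\min\{N,\,k\lceil r/b\rceil\},
\]
because at that point they cost no more than the test, up to a constant factor.
Let $\mathcal L$ consist of $W$ and of the powers of two in $[8,W)$.

\begin{algorithm}[!ht]
\caption{Exact sign of $S$}\label{alg_robust}
\begin{algorithmic}
\Procedure{sign}{$a_{ij}$}
\For{$t=0,1,2,\dots$}
  \If{some $\ell\in\mathcal L$ has $C(\ell)\leq2^tN$}
    \State $\ell\gets$ the largest such element
    \If{$\ell=W$}
      \State $D_i\gets|P_i|$ for each $i$, computed exactly by Lemma \ref{lem_prod}
      \State \Return \textsc{sum\_sign}$(\text{the terms }\sign(P_i)D_i)$
    \EndIf
    \If{\textsc{quick\_sign}$(\ell)$ returns a sign} \Return that sign
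    \EndIf
  \EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{thm_up}
Assume \eqref{format} and faithful rounding. For all $n$, all $n_i\geq1$ and all
$a_{ij}\in\F$, Algorithm \ref{alg_robust} returns $\sign(S)\in\{-1,0,1\}$ at cost
\[
O\big(N\,\mu(\min\{k,L\})+n\lg\min\{n,L,R\}\big).
\]
In particular, the cost is always $O(N\mu(k)+n\lg n)$, and it is $O(N)$ when $L$
is bounded. \wqes
\end{theo}

\section{Lower bound}\label{sec_low}

By a \emph{floating point program} we mean a program which receives its input in
floating point registers and may apply the following \emph{charged} operations to
such registers:
\begin{itemize}
\item $+$, $-$, $\times$, $/$, square root and fma, as specified by IEEE 754, with
a rounding direction chosen at each operation;
\item comparisons;
\item rounding to an integral value, and conversion to an integer type of at most
$4p$ bits. The result of an out of range conversion depends only on the sign of
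the operand.
\end{itemize}
Infinities, NaNs and exception flags are available. Copies, the loading of
arbitrary constants, conversions from integers, branches, indirect addressing and
all computations with integers are free. The program may be designed for a
particular format and particular $n$ and $k$. It has no other access to floating
point numbers: it cannot read their bits, or call \texttt{logb}, \texttt{frexp},
\texttt{remainder} or transcendental functions. Algorithm \ref{alg_robust} and the
algorithms in \cite{Mas} are programs of this kind.

\begin{theo}\label{thm_low}
Assume \eqref{format}, and let $n,k\geq1$ and $2+(\log_2k)/p\leq L_0\leq\infty$.
A floating point program which returns the sign of every sum of $n$ products of
$k$ elements of $\F$ performs
\[
\Omega\big(nk+n\lg\min\{n,L_0,R\}\big)
\]
charged operations on some input with $L\leq L_0$. The same bound holds for the
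expected cost of randomized programs which never give a wrong answer. \wqes
\end{theo}

By \eqref{defL}, no input has $L<2+(\log_2k)/p$, so the condition on $L_0$ excludes
nothing. For bounded $k$, which covers sums, dot products and geometric predicates
of bounded degree, Theorems \ref{thm_up} and \ref{thm_low} show that the optimal
worst case cost on the inputs with $L\leq L_0$ is of order
\[
n\lg\min\{n,L_0,R\}.
\]
The case $k=1$ also gives a lower bound for faithfully rounded summation, since a
faithfully rounded sum has the sign of $S$.

The exclusion of exponent access is necessary. With it, for $k=1$, the groups of
Algorithm \ref{alg_sum} can be formed by distributing the terms in $O(R)$ buckets,
and the total cost becomes $O(n+R)$. For $R=n$, reading exponents thus saves a
factor of order $\log n$.

\section{Proofs}\label{sec_proofs}

We state two auxiliary lemmas and then prove all the results in numerical order.

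An integer multiple of a power of two $w$ belongs to $\G$ if its absolute value is
at most $\beta^3w$. Faithful operations with such results are exact, and Lemma
\ref{lem_unit}(ii) separates carries. The schoolbook methods therefore allow us to
add, subtract and compare long numbers \emph{with the same unit}, to shift their
digits, and to multiply them by $\beta/2$, exactly and in linear time. They also
multiply long numbers with units $u$ and $u'$ in quadratic time, and the product
has unit $uu'$. The first auxiliary lemma says that the method of Sch\"onhage and
Strassen \cite{BZ,SS} can be carried out with these operations.

\begin{lemma}\label{lem_mul}
The product of two long numbers of length at most $d$, with units $u$ and $u'$, can
be computed as a long number with unit $uu'$ at cost $O(d\lg d\lg\lg d)$. \wqes
\end{lemma}

The second one limits what an operation can reveal about inputs which are powers of
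\[
B:=2^{5p}.
\]
A \emph{cell} is a set $\Gamma=(z+\Lambda)\cap Q$, given by a point
$z\in\mathbb Z^m$, a lattice $\Lambda\subset\mathbb Z^m$ of rank $m$ and a convex
set $Q\subset\mathbb R^m$. A \emph{subcell} is obtained by shrinking the coset
$z+\Lambda$ or the set $Q$. A \emph{monomial} on $\Gamma$ is either one of the
constants $\pm0$, $\pm\infty$, NaN, or a function
\[
e\mapsto cB^{\lambda(e)},
\]
where $c\neq0$ is real and $\lambda$ is an affine function with integer values on
$z+\Lambda$. The restriction of a monomial to a subcell is a monomial.

\begin{lemma}\label{lem_cell}
If the operands of a charged operation are monomials on a cell, then the cell can
be partitioned into at most $27$ subcells on each of which a floating point result
is a monomial, and the flags and any integer or Boolean result are constant. \wqes
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem_scaled}.}
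A nonzero $y\in\F$ satisfies $2^{-2E}\leq|y|<2^{E+1}$. We multiply it by $\rho$
while $|y|<1$, and by $1/\rho$ while $|y|\geq\rho$. These steps are exact, and there
are $O(1)$ of them because $r\geq E/6$. The results below are normalized in the same
way. Zero operands are trivial, and comparisons look at the sign, at $j$ and at $t$,
in this order.

Let $x=t\rho^j$ and $y=t'\rho^{j'}$. The number $|tt'|\in[1,\rho^2)$ is in the normal
range, where $\F$ and $\G$ coincide. Hence $(t\otimes t')\rho^{j+j'}$ is a faithful
product.

For the sum, assume that $j\geq j'$. If $(j-j'-1)r\geq p$ then $|y|<2^{-p}|x|$. The
neighbors of $x$ in $\G$ are at distance at least $2^{-p}|x|$ from it, so $x$ is a
faithful sum. Otherwise $(j-j')r\leq p+r-1\leq E-1$. Thus $t'':=t'\rho^{j'-j}$ is
normal, and is obtained by $O(1)$ exact multiplications. We have $|t+t''|<2\rho$.
If $j-j'\geq2$ then $|t+t''|\geq1/2$. If $j-j'\leq1$ then $t+t''$ is a multiple of
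$2^{1-p-r}\geq2^{1-E}$. In both cases $t+t''$ is zero or in the normal range, and
$(t\oplus t'')\rho^j$ is a faithful sum. Subtraction is the same. \wqed

\noindent{\bf Proof of Lemma \ref{lem_unit}.}
(i) Let $\varphi(x):=(x\oplus\epsilon x)\ominus x$, and write $x=m\ulp(x)$, so that
$1\leq\epsilon m<2$. If $m\leq2^p-2$ then $m+\epsilon m$ is rounded to $m+1$ or
$m+2$. If $m=2^p-1$ then it is rounded to $m+1$ or $m+3$. The subtraction is exact.
Hence $\varphi(x)/\ulp(x)\in\{1,2,3\}$, and the value $3$ requires $m=2^p-1$.

The significand of $\varphi(x)$ is therefore $2^{p-1}$ or $3\cdot2^{p-2}$, and never
$2^p-1$. Its ulp is $\epsilon\ulp(x)$ or $2\epsilon\ulp(x)$. It follows that
$\varphi(\varphi(x))/(\epsilon\ulp(x))\in\{1,2,4\}$, and we take
$u=2^{p-3}\varphi(\varphi(x))$.

(ii) Let $c:=2^{p-1}v$. If $y\geq c$ then $y$ is a multiple of $v$, and $z=y$.
Suppose that $y<c$. The elements of $\G$ in $[c,2c]$ are the multiples of $v$ in
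this interval, so $(c\oplus y)\ominus c$ is $v\lfloor y/v\rfloor$ or
$v\lceil y/v\rceil$. If it exceeds $y$ we subtract $v$, which is exact. Finally,
$y-z$ is zero or a multiple of $\ulp(y)$ in $(0,y]$, and so it belongs to $\G$. \wqed

\noindent{\bf Proof of Lemma \ref{lem_prod}.}
For a factor $a$, Lemma \ref{lem_unit}(i) gives a power of two $u$ such that $|a|/u$
is an integer less than $2^{p+2}\leq\beta^5$. Part (ii) then converts $|a|$ into a
long number with unit $u$ and length at most $5$. We have
$2^{-E-2p}\leq u\leq2^E$, and hence $|\log_2u|\leq3E$.

We multiply these numbers along a balanced binary tree, using Lemma \ref{lem_mul}
and removing leading zeros. When a result has length $d>\ell$ we discard its $d-\ell$
lowest digits and multiply its unit by $\beta^{d-\ell}$. This reduces its value by
a fraction less than $\beta^{1-\ell}$. There are fewer than $s$ truncations, and
Bernoulli's inequality gives the bounds on $D$. If $\ell=\infty$ nothing is
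discarded, and the final unit is the product of the $s$ initial ones.

Let $x=\min\{s,\ell\}$. The $t$th level above the leaves has $O(s/2^t)$ products of
length $O(\min\{2^t,x\})$. Each of the $O(\lg x)$ levels with $2^t\leq x$ costs
$O(s\lg x\lg\lg x)$, and for the later levels this bound decreases geometrically.
The total is $O(s\mu(x))$. \wqed

\noindent{\bf Proof of Lemma \ref{lem_sum}.}
We begin with the cost of the grouping. In a set which is split,
$\lfloor\log_\beta u_i\rfloor$ is not constant. The sets at a given depth $t$ are
ordered by their units, so at most $\min\{2^t,V\}$ of them are split. This only
happens when $2^t<n$, and each of these sets has at most $2n/2^t$ terms. The cost
is thus
\[
O\Big(n+\sum_{2^t<n}\min\{2^t,V\}\,n2^{-t}\Big)=O(n\lg\min\{n,V\}).
\]

For correctness, we claim that the sum of the terms added so far is always
\begin{equation}\label{inv}
A_+-A_-+z,\qquad\text{with}\quad|z|<w\quad\text{and}\quad\sign(z)=s .
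\end{equation}
This holds initially with $z=0$. The step \textsc{retire} replaces $z$ by
$z+y_+-y_-$, whose absolute value is less than $w+(\beta-1)w=\beta w$. If
$y_+\neq y_-$ then $|y_+-y_-|\geq w>|z|$, so the new $z$ has the sign of $y_+-y_-$.
The groups come in increasing order, so $w\leq v$ when a group is reached, and the
inner loop preserves this inequality. The assignment $w\gets v$ therefore preserves
\eqref{inv} too.

When a group is added we have $w\leq v<\beta w$. For each of its terms, $u_i/w$ is
then a power of two in $[1,\beta^2/2]$. Put $w_j=\beta^jw$. The element $y_j$ of the
term is a multiple of $w_j$ and is at most $(\beta-1)\beta^2w_j/2$. At position
$j=0,1,\dots$ we add $y_j$, the element of the accumulator, and a carry which is a
multiple of $w_j$ less than $\beta^2w_j$. The total is less than $\beta^3w_j$, so it
is computed exactly. Lemma \ref{lem_unit}(ii) splits it into the new element and a
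carry which is a multiple of $w_{j+1}$ less than $\beta^2w_{j+1}$. We stop when the
term is exhausted and the carry is zero. Thus additions preserve \eqref{inv}. At
the end $A_+$ and $A_-$ are empty, and $s$ is the sign of the sum.

It remains to count the positions visited. After positions $d_i$ and $d_i+1$ the
carry into a position $j$ is $0$ or $w_j$. From then on, each position visited,
except the last, changes a digit $\beta-1$ into $0$. One addition creates at most
$d_i+3$ digits equal to $\beta-1$. Hence all the additions together visit
$O(\sum d_i)$ positions. Each visit appends at most one element to an accumulator,
and each call to \textsc{retire} removes at least one, so there are $O(\sum d_i)$
such calls. \wqed

\noindent{\bf Proof of Lemma \ref{lem_quick}.}
If the first test is passed then $k\beta^{1-\ell}\leq1/2$, and Lemma \ref{lem_prod}
gives
\[
h_i/\beta\leq D_i\leq|P_i|\leq2D_i<2h_i .
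\]
A product which is kept has error at most $2k\beta^{1-\ell}H$. A product which is
ignored has absolute value less than $2\beta^{-\ell}H$. Writing $\tilde S$ also for
the sum of the list, we obtain
\[
|S-\tilde S|\leq2nk\beta^{1-\ell}H\leq\Delta<4nk\beta^{2-\ell}\max_i|P_i| .
\]
Hence a returned sign is correct.

If $\ell\geq4L$ then $S\neq0$, and $b\geq p/4$ implies that
$\beta^{\ell-2}\geq\beta^6\kappa\geq8\kappa$. The first test is passed because
$\kappa\geq k$. Moreover $\Delta<4\beta^{2-\ell}\kappa|S|\leq|S|/2$, so that
$|\tilde S|>\Delta$ and a sign is returned.

The products cost $O(N\mu(\min\{k,\ell\}))$. The powers of two in the algorithm are
obtained by repeated multiplication at cost $O(N)$; in the first test we may replace
$2k$ by the least power of two which is at least $2k$. The units of the kept terms
lie in $[\beta^{-2\ell}H,H]$, and $\Delta$ is a long number of length one. Lemma
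\ref{lem_sum} thus applies with at most $n+1$ terms, total length at most $5N+1$ and
$V=2\ell+2$. \wqed

\noindent{\bf Proof of Theorem \ref{thm_up}.}
By Lemmas \ref{lem_prod}, \ref{lem_sum} and \ref{lem_quick}, any answer is correct.
Every nonzero $x\in\G$ which occurs has $|\log_2|x||=O(NE)$, so the counters in the
scaled numbers are $O(N)$ in absolute value. We find $\min\{N,\lceil r/b\rceil\}$,
and hence $W$, by comparing at most $N$ powers of $\beta$ with $\rho$. The values
of $C$ on $\mathcal L$ can also be tabulated at cost $O(N)$.

By \eqref{consts} we have $R/2\leq r/b\leq R$. In the exact branch, Lemma
\ref{lem_prod} shows that $\lfloor\log_\beta u_i\rfloor$ takes $O(kR)$ values. This
branch therefore costs
\[
O\big(N\mu(k)+n\lg\min\{n,kR\}\big)=O(C(W)),
\]
because $W\geq k$ and $\min\{n,W\}=\min\{n,k\lceil r/b\rceil\}$. Together with Lemma
\ref{lem_quick}, this shows that iteration $t$ costs $O(2^tN)$.

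Let $\ell^*$ be the least element of $\mathcal L$ with $\ell^*\geq\min\{4L,W\}$.
Since $4L\geq8$, we have $\ell^*\leq\min\{8L,W\}$. The algorithm stops at the latest
when $2^tN$ first reaches $C(\ell^*)$, since then $\ell=W$ or $\ell\geq4L$. The total
cost is
\[
O(C(\ell^*))=O\big(N\mu(\min\{k,L\})+n\lg\min\{n,L,kR\}\big).
\]
Finally, $\min\{n,L,kR\}\leq\min\{n,L,R\}\cdot\min\{k,L\}$, and the resulting term
$n\lg\min\{k,L\}$ is at most $N\mu(\min\{k,L\})$. \wqed

\noindent{\bf Proof of Theorem \ref{thm_low}.}
Consider first a deterministic program, and let all the factors be $1$. Then $S=n$,
$\kappa=k$ and $L\leq L_0$. Suppose that fewer than $nk/2$ factors are used as
operands of charged operations. More than half of the products then have an unused
factor. Negating one such factor in each of them makes $S$ negative and does not
change the answer, which is impossible. An operation has at most three operands, so
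this input needs at least $nk/6$ operations.

Now let
\[
K:=\Big\lfloor\min\Big\{\frac n3,\ \frac R5,\
\frac{L_0-2-(\log_2k)/p}{5}\Big\}\Big\rfloor .
\]
Then $\min\{n,L_0,R\}\leq5K+7+\log_2k$, and so
$n\lg\min\{n,L_0,R\}=O(n\lg(K+1)+nk)$. It suffices to prove a bound
$\Omega(n\log K)$ when $K\geq24^4$. We combine Lemma \ref{lem_cell} with the convexity
argument for linear decision trees \cite{DL}, and with a parity argument familiar
from the study of convex sets in lattices \cite{Doignon}.

Let $m:=K\lfloor n/(3K)\rfloor$, so that $n/6\leq m\leq n/3$. Call a word
$e\in\{0,\dots,K-1\}^m$ \emph{balanced} if each letter occurs $m/K$ times in it. The
number of balanced words is
\begin{equation}\label{words}
\frac{m!}{((m/K)!)^K}\geq\frac{(m/3)^m}{(m/K)^m}=(K/3)^m .
\end{equation}
Fix a balanced word $f$. To every word $e$ we associate the sum
\[
S(e)=\sum_{i=1}^mB^{e_i}-\sum_{i=1}^mB^{f_i}+\sum_{i=1}^m1 ,
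\]
completed with $n-3m$ zero terms, each term being padded with $k-1$ factors equal
to $1$. These numbers belong to $\F$ because $5pK\leq E$. If $e$ is balanced then
$S(e)=m>0$ and $\kappa\leq6kB^{K-1}\leq kB^K$, so that $L\leq L_0$.

The set of all words is a cell, and the inputs are monomials on it. By Lemma
\ref{lem_cell} and induction on $t$, it has a partition into at most $27^t$ cells
with the following property. On each cell the first $t$ charged operations, or the
whole run if it is shorter, are the same for all words, the integer state is
constant, and each floating point register holds a monomial. Free steps preserve
this property, since they are determined by the integer state.

Let $\Gamma=(z+\Lambda)\cap Q$ be one of these cells on which the program has stopped
with the answer $1$. We claim that $\Gamma$ contains at most $4^mK^{m/2}$ balanced
words. Its points fall into at most $2^m$ classes modulo $2\Lambda$. If two balanced
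words $e,e'\in\Gamma$ are in the same class, then their midpoint $\bar e$ belongs to
$z+\Lambda$ and to $Q$. The program also answers $1$ for $\bar e$, and therefore
\[
0<S(\bar e)=m-\frac12\sum_{i=1}^m\big(B^{e_i/2}-B^{e'_i/2}\big)^2 .
\]
Each nonzero square is at least $(\sqrt B-1)^2>4$, so $e$ and $e'$ differ in fewer
than $m/2$ places. At most $2^mK^{m/2}$ words are this close to a given word, and the
claim follows.

Take $t=\lfloor(m/20)\log_2K\rfloor$, so that $27^t\leq K^{m/4}$. The number of
balanced words on which the program stops within $t$ operations is at most
\[
4^mK^{3m/4}=\big(12K^{-1/4}\big)^m(K/3)^m\leq2^{-m}(K/3)^m .
\]
By \eqref{words}, at least half of the balanced words need more than $t$ operations,
and $t=\Omega(n\log K)$.

For a randomized program which never errs, both arguments apply to each fixed
sequence of random choices. The first concerns a fixed input. In the second,
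averaging over the balanced words yields one whose expected cost is at least
$t/2$. \wqed

\noindent{\bf Proof of Lemma \ref{lem_mul}.}
We identify a long number with the integer formed by its digits, and multiply
residues modulo $\beta^m+1$. Starting with a power of two $m\in[2d,4d)$ gives the
full product. For $m\leq m_0$, a large absolute constant, we use the schoolbook
method. For $m>m_0$ let $q=q(m)$ be the largest power of two not exceeding
$\sqrt m/\lg m$. We maintain the condition that $q$ divides $m$. Put $h=m/q$, and
let $m'$ be the least multiple of $q$ with $m'\geq2h+q$. Then $m'=O(\sqrt m\lg m)$.
For large $m_0$ we have $q(m')\leq\sqrt{m'}\leq q$, so $q(m')$ divides $m'$.

An operand equal to $\beta^m\equiv-1$ is handled by negating the other operand and
multiplying its elements by the unit of the first. Otherwise we cut each operand into
$q$ blocks of $h$ digits. It suffices to multiply the two resulting polynomials
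modulo $X^q+1$ and to substitute $X=\beta^h$. The coefficients of this product are
less than $q\beta^{2h}\leq\beta^{m'}/2$ in absolute value, so they are determined by
their residues modulo $\beta^{m'}+1$.

In that ring $2$ is invertible and $\theta=\beta^{m'/q}$ satisfies $\theta^q=-1$. The
fast Fourier transform evaluates and interpolates at the odd powers of $\theta$ with
$O(q\log q)$ additions, subtractions and multiplications by powers of $\beta$, and a
division of each coefficient by $q$. Each operation of the first three kinds costs
$O(m')$. The division costs $O(m'\log q)$, because $2^{-1}=(\beta/2)\beta^{-1}$. The
$q$ pointwise products are computed recursively. The substitution $X=\beta^h$ costs
$O(m)$, because $m'=O(h)$.

All numbers derived from the first operand alone are stored with unit $u$, those
derived from the second with unit $u'$, and those derived from the pointwise products
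with unit $uu'$. A modulus can be written with any of these units in linear time.
Thus we only add, subtract and compare long numbers with equal units, as required.

The cost satisfies $T(m)\leq qT(m')+O(m\log m)$. Moreover,
\[
qm'\leq2m+2q^2\leq2m\big(1+(\lg m)^{-2}\big),\qquad
\log_2m'\leq\tfrac12\log_2m+O(\log\log m).
\]
For $\tau(m):=T(m)/(m\log_2m)$ this gives
\[
\tau(m)\leq\Big(1+O\Big(\frac{\log\log m}{\log m}\Big)\Big)\tau(m')+O(1).
\]
Along the recursion $\log m$ decreases geometrically. Hence the depth is
$O(\log\log m)$ and the product of the factors in parentheses is bounded, so that
$\tau(m)=O(\log\log m)$. \wqed

\noindent{\bf Proof of Lemma \ref{lem_cell}.}
Consider a monomial $Z=cB^\lambda$ and an interval $[\alpha,\alpha']$ with
$0<\alpha\leq\alpha'<B\alpha$. Let $\lambda_0$ be the least integer with
$|c|B^{\lambda_0}\geq\alpha$. The convex conditions $\lambda<\lambda_0$,
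$\lambda=\lambda_0$ and $\lambda>\lambda_0$ define three subcells. On the first
$|Z|<\alpha$, on the second $Z$ is constant, and on the third $|Z|>\alpha'$. We call
this \emph{cutting $Z$ at $[\alpha,\alpha']$}. The sign of $Z$ is constant throughout.

Two cuts suffice to round $Z$, one at $[2^{-E-p},2^{2-E}]$ and one at
$[2^E,2^{E+1}]$. Where $Z$ is constant, so are the result and the flags. They are
also constant where $|Z|$ is below the first interval or above the second, since
there they depend only on the sign and on the rounding direction. Between the
intervals rounding commutes with multiplication by powers of two. The result there
is $\tilde cB^\lambda$, where $\tilde c$ is $c$ rounded to $p$ bits, and the flags are
constant. For an arithmetic operation it is now enough to find at most three subcells
on each of which it has a constant result or amounts to rounding a monomial.

No split is needed if an operand is zero, infinite or NaN, or for the square root of
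a negative number. In the other cases exact products and quotients of monomials are
monomials. For the square root of $cB^\lambda$ we split by the parity of $\lambda$.
Either this parity is constant on $z+\Lambda$, or it divides $z+\Lambda$ into two
cosets of a sublattice of index two. The exact root is the monomial
$\sqrt c\,B^{\lambda/2}$ where $\lambda$ is even, and the monomial
$\sqrt{cB}\,B^{(\lambda-1)/2}$ where it is odd.

A sum, a difference or an fma has exact result $X+Y$, where $X$ and $Y$ are monomials
whose values have at most $2p$ significant bits. Let $\eta=2^{-2p-1}$ and cut $Y/X$ at
$[\eta,1/\eta]$, which is allowed because $2^{4p+2}<B$. Where $Y/X$ is constant, $X+Y$
is a constant multiple of $X$, and so it is a monomial. Where $|Y|<\eta|X|$, the
numbers
\[
X+Y\qquad\text{and}\qquad X+\sign(Y)\,\eta|X|
\]
lie in the same open interval between $X$ and an adjacent number with $2p$
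significant bits. The elements of $\F$, the midpoints between consecutive ones and
the thresholds for overflow and underflow have at most $p+1$ significant bits, so
none of them is in that interval. The two numbers thus give the same result and the
same flags, and the second is a monomial. The case $|Y|>|X|/\eta$ is symmetric.

To compare finite nonzero monomials $X$ and $Y$ we cut $Y/X$ at $[1,1]$. All other
comparisons have a constant outcome. To round $X$ to an integral value, or to convert
it to an integer, we cut it at $[1/4,2^{4p}]$. Below this interval the result depends
only on the sign and on the rounding direction. Above it $X$ is already integral, and
is out of range for the conversion. On the remaining subcell $X$ is constant. \wqed

\end{document}
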